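# Sharp complexity of truncated hybrid conjugate gradient methods on quadratics: the exponents 1, 2/3 and 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Kong studied the conjugate gradient parameters $a_1\beta_k^{DY}+a_2\beta_k^{HS}$ and $a_1\beta_k^{FR}+a_2\beta_k^{PRP}$, safeguarded by a restart, under a condition that implies $a_1+2a_2<1$. We determine how the worst-case speed of such hybrids depends on the weights when the line search is exact. To admit all nonnegative weights, we replace the restart by the usual truncation to $[0,\beta_k^{FR}]$. Consider convex quadratics of arbitrary dimension and large condition number $\kappa$. The worst-case number of iterations needed to reduce the objective gap by a factor $e^{-\ell}\le 1/2$ has exact order $\kappa\ell$ if $a_1+2a_2<1$, and $\sqrt\kappa\,\ell$ if $a_1+2a_2>1$. On the dividing line, with $a_2>0$, it has exact order $(\kappa\ell)^{2/3}+\sqrt\kappa\,\ell$. The lower bound on this line comes from an explicit tridiagonal matrix of Laguerre type. For the original restarted methods with $a_1+2a_2<1$, the exact order on smooth strongly convex functions is $\kappa\ell$.

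**Keywords:** Conjugate gradient, Hybrid method, Iteration complexity, Lower bound, Acceleration

## Background

### The conjugate gradient method

To minimize a continuously differentiable function $f$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1}$$

where $g_k=\nabla f(x_k)$. Let $0<\varepsilon\le1/2$ and $\ell=\ln(1/\varepsilon)$. The *iteration count* is the least $k$ such that $f(x_{k+1})-\min f\le\varepsilon\,(f(x_1)-\min f)$. On convex quadratics with condition number $\kappa$, its worst case has order $\kappa\ell$ for steepest descent and $\sqrt\kappa\,\ell$ for the linear conjugate gradient method.

### Selection of step size

We use the exact line search throughout, so that

$$g_{k+1}^Td_k=0,\qquad g_k^Td_k=-\|g_k\|^2.\tag{2}$$

If $f$ is quadratic on the segment $[x_k,x_{k+1}]$, this step decreases $f$ by $-\frac12\alpha_kg_k^Td_k$. It is then accepted by both generalized Wolfe searches of Xu and Kong (2016), for every Armijo constant below $1/2$ and all curvature constants $\sigma_1,\sigma_2\ge0$. This applies to every step in our examples.

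### Selection of the parameter $\beta_k$

With $y_{k-1}=g_k-g_{k-1}$, the four classical parameters that concern us are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

Under (2), DY equals FR and HS equals PRP. Hence all our results for hybrids of FR and PRP also hold for the corresponding hybrids of DY and HS.

The three-parameter family of Dai and Yuan (2001b) contains the convex combinations of these pairs. On a quadratic with exact searches, they all reduce to the linear conjugate gradient method. Xu and Kong (2016) dropped the requirement that the weights sum to one. Their rule is

$$\beta_k=\begin{cases}a_1\beta_k^{FR}+a_2\beta_k^{PRP}&\text{if }|g_k^Tg_{k-1}|<\|g_k\|^2,\\0&\text{otherwise,}\end{cases}\tag{3}$$

with $a_1,a_2\ge0$ not both zero. Their descent and convergence results assume $a_1+2a_2<1/(1+\sigma_2)$ and give no rate.

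The other standard safeguard is truncation (Touati-Ahmed and Storey 1990; Hu and Storey 1991):

$$\beta_k=\max\bigl\{0,\ \min\{\beta_k^{FR},\ a_1\beta_k^{FR}+a_2\beta_k^{PRP}\}\bigr\}.\tag{4}$$

For $a_1+2a_2\le1$, rules (3) and (4) agree whenever the test in (3) is passed. Global convergence of (4) needs no restriction on the weights. If the level set is bounded and the gradient is Lipschitz continuous, then $\liminf\|g_k\|=0$ under the strong Wolfe search with $\sigma<1/2$ (Gilbert and Nocedal 1992). The same holds for the DY–HS form under the standard Wolfe search (Dai and Yuan 2001a). What remains is to find which weights give a fast method.

Several lower bounds are known for the classical parameters. Crowder and Wolfe (1972) and Powell (1976) showed that a wrong initial direction can destroy finite termination on quadratics and leave only linear convergence. Das Gupta et al. (2023) obtained worst-case bounds for FR and PRP with exact searches on smooth strongly convex functions. They also computed examples on which these methods do no better than steepest descent over a few iterations. None of these results covers $a_1+a_2<1$, where conjugacy is lost even on a quadratic started with $d_1=-g_1$.

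Let $N(\kappa,\varepsilon)$ be the supremum of the iteration count of (1), (2), (4) over all dimensions, all starting points and all strictly convex quadratics with condition number at most $\kappa$. We prove that, for $\kappa\ge\kappa_0(a_1,a_2)$ and $0<\varepsilon\le1/2$,

$$N(\kappa,\varepsilon)\asymp\begin{cases}\kappa\ell&\text{if }a_1+2a_2<1,\\ (\kappa\ell)^{2/3}+\sqrt\kappa\,\ell&\text{if }a_1+2a_2=1\text{ and }a_2>0,\\ \sqrt\kappa\,\ell&\text{if }a_1+2a_2>1\text{ or }(a_1,a_2)=(1,0).\end{cases}\tag{5}$$

Here $\asymp$ means equality up to positive factors depending only on $a_1,a_2$.

Thus $a_1+2a_2$, which Xu and Kong use as a bound for $\beta_k/\beta_k^{FR}$, decides whether the truncated method is accelerated. Optimal order holds on a whole triangle of weights with $a_1+a_2<1$. On the edge $a_1+2a_2=1$ of that triangle, halving the error takes order $\kappa^{2/3}$ iterations in the worst case. To our knowledge, neither this classification nor the intermediate exponent has been published. The restarted rule (3) is treated in Theorem 12.

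## Truncated hybrid conjugate gradient method

### Preliminaries of the truncated method

**Algorithm** (*The truncated hybrid method with exact line search*)

Step 1: Choose $x_1$. Put $d_1=-g_1$ and $k=1$.

Step 2: If $g_k=0$, stop. Otherwise minimize $f$ along $d_k$ to obtain $x_{k+1}$.

Step 3: Increase $k$ by one, compute $d_k$ from (1) and (4), and return to Step 2.

**Assumption H** The objective is $f(x)=\frac12x^TAx$, where $A$ is symmetric and $mI\preceq A\preceq LI$ with $m>0$. We write $\kappa=L/m$.

Placing the minimizer at the origin loses no generality. The letters $c,C$ denote positive constants that depend only on $a_1,a_2$ and may change from line to line. Put $\bar a=a_1+a_2$. For indices with $g_k\neq0$, define

$$E_k=x_k^TAx_k,\quad G_k=\|g_k\|^2,\quad \Delta_k=E_k-E_{k+1},\quad p_k=\frac{d_k}{G_k},\quad z_k=-\frac{g_{k+1}^Tg_k}{\Delta_k},$$

together with $s_k=x_{k+1}-x_k$ and $v_k=g_{k+1}+g_k$. For $k\ge2$, define

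$$t_k=\frac{\beta_k}{\beta_k^{FR}}\in[0,1],\qquad w_k=-\frac{g_k^Tg_{k-1}}{G_k},\qquad h_k=\frac{G_k}{\Delta_{k-1}}.$$

We have $G_k\ge mE_k$, and (1), (2) give

$$p_k=t_kp_{k-1}-\frac{g_k}{G_k},\quad g_k^Tp_k=-1,\quad g_{k+1}^Tp_k=0,\quad s_k=\Delta_kp_k,\quad \Delta_k=\alpha_kG_k=s_k^TAs_k.\tag{6}$$

Since $As_k=g_{k+1}-g_k$, we also have

$$\|As_k\|^2=4z_k\Delta_k+\|v_k\|^2.\tag{7}$$

### The monotonicity property

The number $z_k$ measures the loss of orthogonality of successive gradients. It is nondecreasing when $a_1+2a_2\ge1$.

**Lemma 1** *Suppose that Assumption H holds. Then $z_1=0$, and for $k\ge2$,*

$$z_{k-1}=w_kh_k,\qquad z_k=t_k(1+w_k-t_k)h_k.\tag{8}$$

*Moreover, $w_k\ge0$, $t_k=\min\{1,\bar a+a_2w_k\}$, $h_k\le L$ and $z_k\le L/4$. If $\bar a<1$, then*

$$z_k\ge\bar a(1-\bar a)h_k>0.\tag{9}$$

*If in addition $\omega:=a_1+2a_2-1\ge0$, then*

$$1-\frac{z_{k-1}}{z_k}\ge(1-a_2)(1-t_k)^2+\omega(1-t_k).\tag{10}$$

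*Proof* We have $z_1=0$ by (2), and the first identity in (8) follows from the definitions. By (6) and the symmetry of $A$,

$$g_{k+1}^Tg_k=t_kG_k\,g_{k+1}^Tp_{k-1}=t_kG_k\Delta_k\,p_k^TAp_{k-1}=t_kh_k\Delta_k\,p_k^T(g_k-g_{k-1}).$$

Since $p_k^Tg_k=-1$ and $p_k^Tg_{k-1}=w_k-t_k$, the second identity follows.

As $t_k\in[0,1]$, induction in (8) gives $w_k,z_k\ge0$. The formula for $t_k$ then follows from $\beta_k^{PRP}=(1+w_k)\beta_k^{FR}$. Also, $w_k\ge0$ gives $G_k\le\|g_k-g_{k-1}\|^2\le L\Delta_{k-1}$, and (7) gives $4z_k\le L$. If $\bar a<1$, then $t_k\ge\bar a$ and $1+w_k-t_k\ge1-\bar a$, which proves (9).

Subtracting the identities in (8) yields

$$z_k-z_{k-1}=(1-t_k)(t_k-w_k)h_k.$$

This proves (10) when $t_k=1$. If $t_k<1$, then $1-t_k=a_2(1-w_k)-\omega$. The hypotheses imply $0<a_2<1$, so

$$t_k-w_k=\frac{(1-a_2)(1-t_k)+\omega}{a_2}\ge(1-a_2)(1-t_k)+\omega>0.$$

In particular $z_k\le h_k$ by (8), and (10) follows. ∎

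The next proof extends an identity of Hestenes and Stiefel (1952), for which $t_k\equiv1$, to an inequality.

**Lemma 2** *Suppose that Assumption H holds, and put $\eta_k=mE_k\|p_k\|^2$. Then $\eta_k\le1$, $\eta_1=mE_1/G_1$, and*

$$\eta_k=t_k^2\frac{E_k}{E_{k-1}}\eta_{k-1}+\frac{mE_k}{G_k}\qquad(k\ge2).\tag{11}$$

*Proof* By (6), $\|p_k\|^2=t_k^2\|p_{k-1}\|^2+1/G_k$, which gives (11). We claim that $-p_k^Tx_k\ge E_k\|p_k\|^2$. Equality holds for $k=1$. If the claim holds for $k-1$, then

$$-p_k^Tx_k=t_k\bigl(-p_{k-1}^Tx_{k-1}-\Delta_{k-1}\|p_{k-1}\|^2\bigr)+\frac{E_k}{G_k}\ge E_k\Bigl(t_k\|p_{k-1}\|^2+\frac1{G_k}\Bigr)\ge E_k\|p_k\|^2.$$

Hence $E_k\|p_k\|\le\|x_k\|\le\sqrt{E_k/m}$, that is, $\eta_k\le1$. ∎

### Upper bounds

**Lemma 3** *Suppose that Assumption H holds and $E_K>\varepsilon E_1$. Let $B\subseteq\{2,\dots,K\}$ consist of $\nu$ consecutive indices on which $h_k\le\Gamma m$, where $\Gamma\ge1$. Then*

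$$\nu^2\le2\Gamma\ell\Bigl(1+\ell+2\sum_{k\in B}(1-t_k)\Bigr).\tag{12}$$

*Proof* We may assume $\nu>\ell$. Put $\ell_k=\ln(E_{k-1}/E_k)$, so that $\sum_{k\in B}\ell_k\le\ell$. On one hand,

$$\frac{mE_k}{G_k}=\frac{m}{h_k(e^{\ell_k}-1)}\ge\frac1\Gamma\Bigl(\frac1{\ell_k}-\frac12\Bigr).$$

On the other hand, Lemma 2 gives

$$\frac{mE_k}{G_k}\le\eta_k-\eta_{k-1}+1-t_k^2e^{-\ell_k}\le\eta_k-\eta_{k-1}+2(1-t_k)+\ell_k.$$

Sum both inequalities over $B$, and use $\sum_{k\in B}(1/\ell_k-1/2)\ge\nu^2/\ell-\nu/2\ge\nu^2/(2\ell)$. ∎

**Theorem 4** *For $\kappa\ge1$ and $0<\varepsilon\le1/2$, the number $N(\kappa,\varepsilon)$ is at most $C$ times the right-hand side of (5).*

*Proof* We bound any $K$ with $E_K>\varepsilon E_1$. First apply (12) with $B=\{2,\dots,K\}$ and $\Gamma=\kappa$. Since $\sum_B(1-t_k)\le\nu$, we get $K\le C\kappa\ell$ for all weights. If $\bar a\ge1$, then every $t_k$ equals one, and we get $K\le C\sqrt\kappa\,\ell$.

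It remains to treat $\bar a<1$ and $\omega\ge0$. By (10), $z_k$ is nondecreasing. So $\{2,\dots,K\}$ splits into blocks of consecutive indices

$$B_0=\{k:z_k\le m\},\qquad B_i=\{k:2^{i-1}m<z_k\le2^im\}\quad(i\ge1).$$

A nonempty block has $2^i\le\kappa$. By (9), Lemma 3 applies to $B_i$ with $\Gamma=2^i/(\bar a(1-\bar a))$. In particular, $|B_0|\le C\ell$.

Let $i\ge1$. Bound $1-z_{k-1}/z_k$ by $1$ at the first index of $B_i$ and by $\ln(z_k/z_{k-1})$ at the others. Then (10) gives

$$\sum_{k\in B_i}\bigl[(1-a_2)(1-t_k)^2+\omega(1-t_k)\bigr]\le2.$$

If $\omega>0$, then $\sum_{B_i}(1-t_k)\le C$, and (12) gives $|B_i|\le C2^{i/2}\ell$. If $\omega=0$, then $\sum_{B_i}(1-t_k)\le C|B_i|^{1/2}$, and (12) gives

$$|B_i|\le C\bigl(2^{i/2}\ell+(2^i\ell)^{2/3}\bigr).$$

Summing over $i$ completes the proof. ∎

### Lower bound on the critical line

In this subsection $a_1+2a_2=1$ and $a_2>0$. Thus $\bar a=1-a_2<1$, and

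$$1-t_k=a_2\max\{1-w_k,0\}\qquad(k\ge2).\tag{13}$$

Let $n$ be sufficiently large in terms of $a_2$, let $0<m\le1$, and put $b_i=n+i$. Index the coordinates of $R^{n+1}$ by $*,1,\dots,n$. Define a symmetric matrix $J$ and a skew-symmetric matrix $Q$ whose only nonzero entries are

$$J_{ii}=b_{i-1}+b_i\quad(1\le i\le n),\qquad J_{i,i+1}=J_{i+1,i}=Q_{i,i+1}=-Q_{i+1,i}=b_i\quad(1\le i<n).$$

Our example is

$$A=J+\operatorname{diag}(m,\sqrt n,\dots,\sqrt n),\qquad x_1=A^{-1}(1,1,0,\dots,0)^T.\tag{14}$$

Gershgorin's theorem gives $0\preceq J\preceq8nI$, so Assumption H holds with $L=9n$. Expanding the square gives

$$A^2\preceq J^2+2\sqrt n\,A\preceq8nJ+2\sqrt n\,A.\tag{15}$$

Since $A$ is tridiagonal, the coordinates $i>k$ of $g_k$ and $d_k$ vanish.

Tridiagonal matrices are the usual source of first-order lower bounds (Nesterov 2004). The nonzero block of $J$ is a section of the Jacobi matrix of the Laguerre polynomials. Our use of $Q$ is a finite-dimensional positive commutator argument in the spirit of Mourre (1981).

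The proof studies two quantities:

$$S_1=1,\quad S_k=t_kS_{k-1}+1,\qquad\qquad \Lambda_k=b_k+\sqrt n-z_k.$$

The first counts the past gradients effectively retained in $p_k$, and satisfies $S_k\le k$. The second measures how far $z_k$ lags behind the growing entries of $A$. We show that the lag bounds $S_k$ and is $O(\sqrt n)$ on average. We then show that such a short memory forces slow convergence.

**Lemma 5** *For the example (14) and $1\le k<n$,*

$$s_k^TQAs_k\ge s_k^TJs_k,\qquad \|v_k\|^2+\|Qs_k\|^2\le4\Lambda_k\Delta_k.\tag{16}$$

*Proof* Let $u$ be $s_k$ with its coordinate $*$ replaced by zero. Put $u_0=u_{n+1}=0$ and $\zeta_i=b_i(u_i+u_{i+1})$ for $0\le i\le n$. Then $\zeta_i=0$ for $i>k$, and

$$u^TJu=\sum_{i=0}^k\frac{\zeta_i^2}{b_i},\qquad (Ju)_i=\zeta_i+\zeta_{i-1},\qquad (Qu+u)_i=\zeta_i-\zeta_{i-1}\quad(1\le i\le n).$$

Telescoping gives $(Ju)^T(Qu+u)=-\zeta_0^2$. Since $Q$ is skew-symmetric, this says that $u^TQJu=u^TJu+\zeta_0^2$. The first inequality follows because $QA=QJ+\sqrt n\,Q$.

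Similarly,

$$\|Ju\|^2+\|Qu\|^2+\|u\|^2=2\sum_{i=1}^n(\zeta_i^2+\zeta_{i-1}^2)\le4b_k\,u^TJu\le4b_k\Delta_k.$$

By (15), $\|As_k\|^2+\|Qs_k\|^2\le4(b_k+\sqrt n)\Delta_k$. Now use (7). ∎

**Lemma 6** *For the example (14), the method does not terminate, and $\alpha_k\le C/n$ for all $k$. There is a constant $r\ge1$, depending only on $a_2$, such that for $k\ge2$,*

$$z_k\ge cn,\qquad \sum_{j=2}^k(1-t_j)^2\le C,\qquad h_k\le z_ke^{C(1-t_k)},\qquad G_k\le t_k^{-r}G_{k-1}.\tag{17}$$

*Proof* We have $G_1=2$ and $\alpha_1=2/(m+2n+1+\sqrt n)\in[1/(2n),1/n]$. Coordinate $2$ of $g_2$ is $-\alpha_1b_1$, so $G_2\ge1/4$ and $h_2\ge n/8$. By (9), $g_k\ne0$ implies $g_{k+1}\ne0$ for $k\ge2$.

Lemma 1 now gives $cn\le z_2\le z_k\le9n/4$. Summing (10), with $1-z_{j-1}/z_j\le\ln(z_j/z_{j-1})$ for $j\ge3$, proves the second bound in (17).

For $k\ge3$ we have $w_k=z_{k-1}/h_k\ge z_2/(9n)\ge c$. By (13),

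$$\ln(1/w_k)\le C(1-t_k)\le C\ln(1/t_k).$$

The last two bounds in (17) follow from $h_k\le z_k/w_k$ and the Cauchy–Schwarz inequality $w_k^2G_k\le G_{k-1}$. They also hold for $k=2$, by (9), $t_2=1-a_2$ and $G_2/G_1=h_2\alpha_1\le9$.

Finally, for $k\ge2$,

$$z_k\alpha_kG_k=w_{k+1}G_{k+1}\le G_k/w_{k+1},$$

and so $\alpha_k\le C/n$. ∎

**Lemma 7** *For the example (14), suppose that $K<n$ and $mE_K\ge e^{-\sqrt n}$. Then*

$$\sum_{k=1}^KS_k\le Cn^{3/2},\qquad S_k\Lambda_k\le Cn^{3/2}\quad(1\le k\le K).\tag{18}$$

*Proof* We first bound $S_k$ by $\Lambda_k$. By (7) and (15),

$$4z_k\Delta_k\le8n\,s_k^TJs_k+2\sqrt n\,\Delta_k.$$

Since $n$ is large, (17) gives $s_k^TJs_k\ge c\Delta_k$ for $k\ge2$. This also holds for $k=1$, where the ratio $s_1^TJs_1/\Delta_1$ equals $(2n+1)/(m+2n+1+\sqrt n)$.

Put $V_k=p_k^TQg_{k+1}$. By (6) and skew-symmetry, $p_1^TQg_1=0$ and $p_k^TQg_k=t_kV_{k-1}$ for $k\ge2$. Lemma 5 gives

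$$V_k=p_k^TQg_k+\frac{s_k^TQAs_k}{\Delta_k}\ge p_k^TQg_k+c.$$

By induction, $V_k\ge cS_k$ and $p_k^TQg_k\ge0$. Therefore

$$cS_k\Delta_k\le s_k^TQv_k\le\tfrac12\bigl(\|Qs_k\|^2+\|v_k\|^2\bigr)\le2\Lambda_k\Delta_k.$$

Together with $S_k\le k$, this proves

$$S_k\le C\min\{k,\Lambda_k\}.\tag{19}$$

We next bound the total lag. Coordinate $j+1$ of $g_{j+1}$ is $-\alpha_jb_j$ times coordinate $j$ of $g_j$. Hence $\prod_{j<K}\alpha_jb_j\le\sqrt{G_K}$. Substituting $\alpha_j=G_{j+1}/(h_{j+1}G_j)$, we obtain

$$\prod_{j=2}^K\frac{b_{j-1}}{h_j}\le\frac{2}{\sqrt{G_K}}\le2e^{\sqrt n/2}.$$

By (17) and the Cauchy–Schwarz inequality, $\sum_{j=2}^K\ln(h_j/z_j)\le C\sqrt n$. Also $\ln\bigl((b_j+\sqrt n)/b_{j-1}\bigr)\le2/\sqrt n$. Using $\ln x\ge1-1/x$ and $b_j+\sqrt n\le3n$, we conclude that

$$\sum_{j=2}^K\frac{\Lambda_j}{3n}\le\sum_{j=2}^K\ln\frac{b_j+\sqrt n}{z_j}\le C\sqrt n.$$

As $\Lambda_1\le3n$, it follows that $\sum_{j\le K}\Lambda_j\le Cn^{3/2}$. With (19), this gives the first bound in (18).

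Since $z_j$ is nondecreasing, $\Lambda_j\ge\Lambda_k-(k-j)$ for $j\le k$. At least $\min\{k,\Lambda_k/2\}$ indices $j\le k$ therefore satisfy $\Lambda_j\ge\Lambda_k/2$. Hence $\Lambda_k\min\{k,\Lambda_k\}\le Cn^{3/2}$, and (19) gives the second bound. ∎

**Lemma 8** *For the example (14), if $\eta_k\ge1/32$, then $\Delta_k/E_k\le CmS_k/n$.*

*Proof* Put $X_k=\eta_k^rG_k/(mE_k)$, with $r$ from Lemma 6. For $x,y\ge0$ with $x+y\le1$, we have $(x+y)^r\le x^r+ry$. Applying this to (11) and using (17), we get

$$X_k\le t_k^{2r}\Bigl(\frac{E_k}{E_{k-1}}\Bigr)^{r-1}\frac{G_k}{G_{k-1}}X_{k-1}+r\le t_kX_{k-1}+r.$$

Since $X_1=\eta_1^{r-1}\le1$, it follows that $X_k\le rS_k$. If $\eta_k\ge1/32$, then $G_k\le CmE_kS_k$. Multiply by $\alpha_k\le C/n$ to finish. ∎

**Theorem 9** *Let $a_1+2a_2=1$ and $a_2>0$. There are positive constants $n_0,m_0,C_*$, depending only on $a_2$, such that for $n\ge n_0$ and $0<m\le m_0$, the example (14) has condition number at most $9n/m$ and satisfies*

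$$f(x_n)\ge e^{-C_*m\sqrt n}f(x_1).$$

*Proof* Suppose that $K<n$ and $mE_K\ge e^{-\sqrt n}$. We show that, when $m_0$ is small enough,

$$\ln(E_1/E_{K+1})\le C_*m\sqrt n.\tag{20}$$

Let $\xi_k$ be coordinate $*$ of $g_k$, and put $\delta_k=\Delta_k/E_k$. This coordinate contributes $\xi_k^2/m$ to $E_k$. We prove by induction that

$$\xi_k^2\ge mE_k/2\qquad(1\le k\le K+1).\tag{21}$$

This holds for $k=1$, because $\xi_1=1$ and $1\le mE_1\le1+m/\sqrt n$. Assume it holds for some $k\le K$. Since $|\xi_{k+1}-\xi_k|\le m\Delta_k\|p_k\|$, we have

$$\frac{\xi_{k+1}^2}{\xi_k^2}\ge1-\frac{2m\Delta_k\|p_k\|}{|\xi_k|}\ge1-2\sqrt{2\eta_k}\,\delta_k.\tag{22}$$

If $\eta_k<1/32$, then (22) gives

$$\frac{\xi_{k+1}^2}{\xi_k^2}\ge1-\frac{\delta_k}2\ge\Bigl(\frac{E_{k+1}}{E_k}\Bigr)^{1/2},\tag{23}$$

so (21) holds for $k+1$.

If $\eta_k\ge1/32$, then Lemma 8 gives $\delta_k\le CmS_k/n\le Cm$. Write $g_{k+1}=(v_k+As_k)/2$, and recall that $A\succeq\sqrt n\,I$ on the coordinates $1,\dots,n$. By (16) and (18), the contribution of these coordinates to $E_{k+1}=g_{k+1}^TA^{-1}g_{k+1}$ satisfies

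$$E_{k+1}-\frac{\xi_{k+1}^2}{m}\le\frac{\|v_k\|^2}{2\sqrt n}+\frac{\Delta_k}2\le\Bigl(\frac{2\Lambda_k}{\sqrt n}+\frac12\Bigr)\delta_kE_k\le CmE_k.$$

Choose $m_0$ so small that $\delta_k\le1/6$ and the last expression is at most $E_k/4$. Since $E_k/4\le E_{k+1}/2$, (21) again holds for $k+1$. In this case (22) and $\eta_k\le1$ give

$$\frac{\xi_{k+1}^2}{\xi_k^2}\ge1-3\delta_k\ge e^{-6\delta_k}\ge e^{-CmS_k/n}.\tag{24}$$

Thus (21) holds, and every $k\le K$ satisfies (23) or (24). Using $mE_{K+1}\ge\xi_{K+1}^2$, we obtain

$$\ln\frac{E_1}{E_{K+1}}\le\ln(mE_1)+\sum_{k=1}^K\ln\frac{\xi_k^2}{\xi_{k+1}^2}\le\frac m{\sqrt n}+\frac12\ln\frac{E_1}{E_{K+1}}+\frac{Cm}n\sum_{k=1}^KS_k.$$

By (18), this proves (20), with $C_*$ independent of $K,n,m$.

Finally, decrease $m_0$ so that $C_*m_0\le1$. Then (20) and $mE_1\ge1$ imply $mE_{K+1}\ge e^{-\sqrt n}$. The hypothesis on $K$ holds for $K=1$, and hence for every $K<n$. Taking $K=n-1$ in (20) completes the proof. ∎

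### Lower bound below the critical line

**Theorem 10** *Let $a_1+2a_2<1$. There is a constant $M\ge1$, depending only on $a_1,a_2$, with the following property. If $\kappa\ge4M^2$, $A=\operatorname{diag}(1/\kappa,1)$ and $g_1=(1,1)^T$, then the truncated method satisfies*

$$f(x_{k+1})\ge\tfrac45\,(1-2M^2/\kappa)^{2k}f(x_1)\qquad(k\ge1).$$

*Proof* Write $g_k=\xi_k(1,(-1)^{k-1}q_k)^T$ and $u_k=1/(1+q_k^2)$. Since $g_k^Tp_k=-1$, we can write

$$p_k=-\xi_k^{-1}\bigl(\pi_k,\ (-1)^{k-1}(1-\pi_k)/q_k\bigr)^T.$$

Initially $\xi_1=q_1=1$ and $\pi_1=1/2$. Put $\rho_k=\xi_{k+1}/\xi_k$.

Suppose that $\xi_k,q_k>0$ and $0<\pi_k<1$. We have $g_{k+1}^Tp_k=0$ and $1/\Delta_k=p_k^TAp_k\ge(1-\pi_k)^2/(\xi_kq_k)^2$. These give

$$q_{k+1}=\frac{q_k\pi_k}{1-\pi_k},\qquad 0\le1-\rho_k=\frac{\Delta_k\pi_k}{\kappa\xi_k^2}\le\frac{q_{k+1}(q_k+q_{k+1})}\kappa.\tag{25}$$

In particular, $q_2=1$ and $\pi_k=q_{k+1}/(q_k+q_{k+1})$.

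If $q_k,q_{k+1}\le M$, then $\rho_k\ge1-2M^2/\kappa\ge1/2$, and

$$\pi_{k+1}=t_{k+1}\rho_k\pi_k+u_{k+1},\qquad \rho_kw_{k+1}=(q_kq_{k+1}-1)u_{k+1}.$$

Since $w_{k+1}\ge0$ and $\rho_k\le1$, the second identity gives $q_kq_{k+1}\ge1$ and $\rho_k\pi_k(1+w_{k+1})\le1-u_{k+1}$. Lemma 1 gives

$$\bar a\le t_{k+1}\le a_1+a_2(1+w_{k+1})\le\bar a(1+w_{k+1}).$$

Consequently,

$$\frac{\bar a}2\pi_k\le\pi_{k+1}\le\min\{\bar a+(1-\bar a)u_{k+1},\ \ a_1\pi_k+a_2+u_{k+1}\}.\tag{26}$$

Thus $0<\pi_{k+1}<1$, and these relations persist as long as the $q_j$ stay at most $M$.

Suppose now that $q_1,\dots,q_k\le M$, with $k\ge2$. We show that $q_{k+1}\le M$. By (25) and (26),

$$q_{j+1}\le\frac{q_j+1/q_j}{1-\bar a}\qquad(2\le j\le k).\tag{27}$$

If $j\le k$ and $q_j<1$, then $j\ge3$, and $q_{j-1}q_j\ge1$ gives

$$q_j^2\ge\frac{q_j}{q_{j-1}}\ge\pi_{j-1}\ge\frac{\bar a}2\pi_{j-2}\ge\frac{\bar a\,q_{j-1}}{4M}\ge\frac{\bar a}{4Mq_j}.$$

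Hence $1/q_j\le(4M/\bar a)^{1/3}$ for all $j\le k$.

Put $\tau=1-a_1-2a_2$ and $\hat q=2/\sqrt\tau$. If $q_{k+1}>\hat q$, let $j\in\{2,\dots,k\}$ be the last index with $q_j\le\hat q$. For $j<i\le k$ we have $u_i\le\tau/4$, so (26) and (27) give

$$\pi_i-\tfrac12\le a_1\bigl(\pi_{i-1}-\tfrac12\bigr)-\frac\tau4,\qquad q_{i+1}\le\frac{2q_i}{1-\bar a}.$$

The first inequality shows that $\pi_i\le1/2$ once $i-j\ge2/\tau$, and then $q_{i+1}\le q_i$. Applying (27) at $j$, we obtain

$$q_{k+1}\le\Bigl(\frac2{1-\bar a}\Bigr)^{1+2/\tau}\bigl(\hat q+(4M/\bar a)^{1/3}\bigr).$$

This also holds if $q_{k+1}\le\hat q$. Choose $M$ so large that the right-hand side is at most $M$.

By induction, $\rho_k\ge1-2M^2/\kappa$ for all $k$. The theorem follows from $E_{k+1}\ge\kappa\xi_{k+1}^2$ and $E_1=\kappa+1$. ∎

### The exact order of complexity

We use the classical sharpness of the Chebyshev bound (Greenbaum 1979; Nemirovsky 1992). For every $\kappa>1$ and $k\ge1$, there are a symmetric matrix $A$ with spectrum in $[1,\kappa]$ and a point $x_1\ne0$ such that

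$$x^TAx\ge\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{2k}x_1^TAx_1\quad\text{for all }x\in x_1+\operatorname{span}\{Ax_1,\dots,A^kx_1\}.\tag{28}$$

**Theorem 11** *Let $a_1,a_2\ge0$ be not both zero. There is $\kappa_0=\kappa_0(a_1,a_2)$ such that the truncated method with exact line search satisfies (5) for all $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$.*

*Proof* Theorem 4 gives the upper bounds. The iterate $x_{k+1}$ lies in the affine space in (28), so $N(\kappa,\varepsilon)\ge c\sqrt\kappa\,\ell$ for all weights. If $a_1+2a_2<1$, Theorem 10 gives $N(\kappa,\varepsilon)\ge c\kappa\ell$.

On the critical line, take

$$n=\bigl\lfloor(\kappa\ell/(10C_*))^{2/3}\bigr\rfloor,\qquad m=9n/\kappa.$$

For large $\kappa_0$ we have $n\ge n_0$. If $\ell\le c_0\sqrt\kappa$, with $c_0$ a sufficiently small constant, then also $m\le m_0$. Since $C_*m\sqrt n<\ell$, Theorem 9 gives $N(\kappa,\varepsilon)\ge n\ge c(\kappa\ell)^{2/3}$. If $\ell>c_0\sqrt\kappa$, then $(\kappa\ell)^{2/3}\le C\sqrt\kappa\,\ell$, and (28) suffices. ∎

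## Restarted hybrid conjugate gradient method

We return to the original rule (3). Its slow orbit generalizes the zigzag of steepest descent (Akaike 1959). We enter this orbit by modifying the quadratic on a half-space. Kuruzov et al. (2026) likewise use a convex perturbation to steer the first line search of a subspace method onto a slow orbit.

**Theorem 12** *Let $a_1+2a_2<1$ and $\theta=\bar a/(1-a_2)\in(0,1)$. Consider the method (1), (3) with exact line search on $m$-strongly convex functions with $L$-Lipschitz gradient, where $L/m\le\kappa$. Its iteration count is at most $C\kappa\ell$. If $\kappa\ge10/(1-\theta)$, there are such a function of two variables and a starting point for which no restart occurs and the iteration count is at least $(1-\theta)\kappa\ell/20$. This function has at most two quadratic pieces, and it is quadratic if $a_1=0$.*

*Proof* Rule (3) gives $0\le t_k\le a_1+2a_2<1$. Strong convexity gives $G_j\ge2m(f(x_k)-\min f)$ for $j\le k$. From $\|p_k\|^2=t_k^2\|p_{k-1}\|^2+1/G_k$, we obtain

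$$f(x_k)-f(x_{k+1})\ge\frac1{2L\|p_k\|^2}\ge\frac{1-(a_1+2a_2)^2}{\kappa}\,\bigl(f(x_k)-\min f\bigr).$$

This proves the upper bound.

For the lower bound, put $\rho=1-5/((1-\theta)\kappa)\ge1/2$ and $\phi=\theta\rho$. Define

$$A=\operatorname{diag}\bigl((1-\rho)(1-\phi),\ (1+\rho)(1+\phi)\bigr),$$

$$\bar g_k=\rho^k\bigl(\sqrt{1-\phi},\ (-1)^k\sqrt{1+\phi}\bigr)^T,\qquad \bar d_k=-\rho^k\Bigl(\frac1{\sqrt{1-\phi}},\ \frac{(-1)^k}{\sqrt{1+\phi}}\Bigr)^T,\qquad \bar x_k=A^{-1}\bar g_k.$$

Direct substitution gives

$$\bar x_{k+1}=\bar x_k+\bar d_k,\quad \bar g_{k+1}^T\bar d_k=0,\quad \bar d_k=-\bar g_k+\theta\rho^2\bar d_{k-1},\quad \bar g_k^T\bar g_{k-1}=-\theta\|\bar g_k\|^2.\tag{29}$$

Also $\|\bar g_k\|^2=2\rho^{2k}$ and $\|\bar d_1\|^2=2\rho^2/(1-\phi^2)$. With $u=\bar d_1/\|\bar d_1\|$, set

$$f(x)=\frac12x^TAx+\frac{a_1(1-\phi^2)}2\max\{0,u^T(\bar x_2-x)\}^2,\qquad x_1=\bar x_2-\frac{\bar d_1}{1+\theta}.$$

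This function is $(5/\kappa)$-strongly convex, and its gradient is $5$-Lipschitz. Since $\bar d_k^T\bar d_1>0$ for all $k$, the added term and its gradient vanish at $\bar x_k$ for $k\ge2$. In particular, $\min f=0$.

The identities $\theta\bar g_2+\bar g_1=-(1-\phi^2)\bar d_1$ and $1+\theta=(1+a_1)/(1-a_2)$ give

$$d_1=-\nabla f(x_1)=(1-a_2)(1-\phi^2)\bar d_1.$$

The first exact search therefore ends at $\bar x_2$. There $g_2^Tg_1=0$, and

$$\beta_2d_1=\bar a\,\|\bar g_2\|^2\frac{d_1}{\|d_1\|^2}=\theta\rho^2\bar d_1,$$

so $d_2=\bar d_2$. By (29), at each later step the test in (3) is passed and $\beta_k=(\bar a+a_2\theta)\rho^2=\theta\rho^2$. Thus $x_k=\bar x_k$ for all $k\ge2$.

The first step decreases $f$ by $\rho^2(1-a_2)/(1+\theta)$, which is at most $\rho^2=(\rho^{-2}-1)f(\bar x_2)$. Each later step multiplies $f$ by $\rho^2$. Hence $f(x_{k+1})\ge\rho^{2k}f(x_1)$, and $\ln(1/\rho)\le2(1-\rho)$ gives the stated bound. ∎

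Xu and Kong used $a_1=a_2=0.2$ in their experiments. For these weights and any $\kappa\ge20$, both of their algorithms need at least $\kappa\ell/40$ iterations on this example when they take exact steps.

## Conclusion

With exact searches, every choice of weights allowed by Xu and Kong has the worst-case order of steepest descent on smooth strongly convex functions. Enlarging their range to $a_1+2a_2<1$ does not change this.

With truncation in place of the restart, the worst-case order on quadratics is given by (5) for all weights, jointly in $\kappa$ and $\varepsilon$. For example, consider

$$\beta_k=\max\{0,\min\{\beta_k^{FR},\,a\beta_k^{PRP}\}\}.$$

Halving the objective gap takes order $\kappa$ iterations in the worst case when $0<a<1/2$, order $\kappa^{2/3}$ when $a=1/2$, and order $\sqrt\kappa$ when $a>1/2$.

The constants in (5) depend on the weights, and the critical example has dimension proportional to the number of iterations. We have not determined the complexity under inexact searches, or that of the restarted rule (3) when $a_1+2a_2\ge1$ and $a_1+a_2\ne1$.

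## References

Akaike H (1959) On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann Inst Stat Math 11:1–16

Crowder H, Wolfe P (1972) Linear convergence of the conjugate gradient method. IBM J Res Dev 16:431–433

Dai YH, Yuan Y (2001a) An efficient hybrid conjugate gradient method for unconstrained optimization. Ann Oper Res 103:33–47

Dai YH, Yuan Y (2001b) A three-parameter family of nonlinear conjugate gradient methods. Math Comp 70:1155–1167

Das Gupta S, Freund RM, Sun XA, Taylor A (2023) Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530

Gilbert JC, Nocedal J (1992) Global convergence properties of conjugate gradient methods for optimization. SIAM J Optim 2:21–42

Greenbaum A (1979) Comparison of splittings used with the conjugate gradient algorithm. Numer Math 33:181–193

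Hestenes MR, Stiefel E (1952) Methods of conjugate gradients for solving linear systems. J Res Natl Bur Stand 49:409–436

Hu YF, Storey C (1991) Global convergence result for conjugate gradient methods. J Optim Theory Appl 71:399–405

Kuruzov I, Dorofeev I, Gasnikov A (2026) Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727

Mourre E (1981) Absence of singular continuous spectrum for certain self-adjoint operators. Commun Math Phys 78:391–408

Nemirovsky AS (1992) Information-based complexity of linear operator equations. J Complexity 8:153–175

Nesterov Y (2004) Introductory lectures on convex optimization. Kluwer, Boston

Powell MJD (1976) Some convergence properties of the conjugate gradient method. Math Program 11:42–49

Touati-Ahmed D, Storey C (1990) Efficient hybrid conjugate gradient techniques. J Optim Theory Appl 64:379–397

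Xu X, Kong F (2016) New hybrid conjugate gradient methods with the generalized Wolfe line search. SpringerPlus 5:881
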